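\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Prescribing normal cones]{Prescribing the Normal Cones of the Bilateral Minimal Time Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be the bilateral minimal time function of a locally Lipschitz differential inclusion in $\R^n$, $n\ge2$, with compact convex values and linear growth. Where $0<T<+\infty$, the Fr\'echet normal cone to the epigraph of $T$ satisfies two simple conditions. We prove that every closed convex cone satisfying them occurs, provided its lineality space has dimension at most $n-4$, and that this fails for each larger possible dimension of the lineality space. For all $n\ge2$ we also determine the nonempty compact sets that occur as Fr\'echet subdifferentials at such points. As a consequence, the common dimension of the normal cones to the epigraph and to the sub-level set takes exactly the values $0,1,\dots,2n-1$.
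\end{abstract}
\maketitle

\section{Introduction}

Let $n\ge2$ and let $F:\R^n\rightrightarrows\R^n$ be a locally Lipschitz multifunction with nonempty compact convex values and linear growth. By a trajectory of $F$ we mean an absolutely continuous solution of
\begin{equation}\label{DI}
\dot\gamma(t)\in F(\gamma(t))\qquad\text{for a.e. }t .
\end{equation}
The bilateral minimal time function assigns to $(\alpha,\beta)\in\R^n\times\R^n$ the least duration $T(\alpha,\beta)\in[0,+\infty]$ of a trajectory from $\alpha$ to $\beta$.

This function goes back to Clarke and Nour \cite{CN04}. Its proximal subdifferential was described by Nour \cite{N06}, following the unilateral formula of Wolenski and Zhuang \cite{WZ}. The $\varphi_0$-convexity of its epigraph was studied in \cite{N13} for linear systems and in \cite{ChN} for nonlinear ones. The closest work to ours is that of L.~V.~Nguyen \cite{LN17}, which builds on his unilateral results \cite{LN16}. For $0<r=T(\alpha,\beta)<+\infty$, he proved that the Fr\'echet normal cone $N$ to $\epi T$ at $(\alpha,\beta,r)$ consists of the triples $(\zeta,\theta,\lambda)$ such that $(\zeta,\theta)$ is normal to the sub-level set $\{T\le r\}$ and
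$$\lambda=h(\alpha,\zeta)=h(\beta,-\theta),\qquad\text{where }h(x,p)=\min_{v\in F(x)}\ip vp .$$
He deduced that the two normal cones have the same dimension.

In the present paper we ask how much more can be true of these cones, that is, which cones occur. Using Nguyen's theorem, we first show that
\begin{itemize}
\item[(A1)] for $(\zeta,\theta,\lambda)\in N$, one has $\zeta=0$ if and only if $\theta=0$;
\item[(A2)] there are \emph{nonzero} $v,w\in\R^n$ such that $\lambda=\ip\zeta v=-\ip\theta w\le0$ for all $(\zeta,\theta,\lambda)\in N$.
\end{itemize}
Call a closed convex cone $N\subset\R^{2n+1}$ \emph{admissible} if it has these two properties. Its lineality space $N\cap(-N)$ then has dimension $\ell\le n-1$. Our main result, Theorem \ref{main}, says that for $0\le\ell\le n-1$,
\begin{center}
\emph{all admissible cones with this value of $\ell$ occur if and only if $\ell\le n-4$.}
\end{center}
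Thus, for $n\ge4$, the conditions (A1) and (A2) are the only restrictions on pointed normal cones, whereas for $n=2,3$ there are others, of a topological nature.

For nonempty compact subdifferentials, and hence for nonempty subdifferentials at points near which $T$ is Lipschitz, Theorem \ref{compact} gives the full answer for every $n\ge2$. If $n\ge3$, a nonempty compact convex set occurs as $\widehat\partial T(\alpha,\beta)$ with $\alpha\ne\beta$ exactly when it lies in a product of two affine hyperplanes not passing through the origin. If $n=2$, an exchange condition must be added, which rules out discs, for example. It follows that the common dimension in Nguyen's theorem takes precisely the values $0,\dots,2n-1$. For $C^1$ control systems it is at most $n$. We know of no earlier converse to the results of \cite{N06,LN17}.

For general functions the question is trivial, since every nonempty closed convex set is the subdifferential of its support function at the origin; see \cite{DDT} for a much finer result on prescribing Clarke subdifferentials. The difficulty here is that a prescribed relation between the two endpoints has to be transmitted by a single Lipschitz dynamics. We use a different scale for each of a dense sequence of tangent directions, and we control all other trajectories by the classical method of verification functions. The obstructions come from exchanging the tails of two trajectories that meet. In the plane this idea is familiar from Aubry--Mather theory \cite{Ba}. We combine it with a degree argument, which needs no smoothness of optimal trajectories.

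Section 2 collects the preliminaries and Section 3 proves the necessary conditions. Section 4 contains the constructions. The obstruction and the main theorems are in Section 5.

\section{Preliminaries}

\subsection{Notations and basic facts}
We follow \cite{RW}. The Euclidean norm is $|\cdot|$, the closed unit ball is $\BB$, the standard basis is $(e_i)$, and $u_\pm=\max\{\pm u,0\}$. The polar of a cone $K$ is $K^\circ$. For a closed convex cone, $\dim K$ is the dimension of its linear span and $\lin K=K\cap(-K)$. The cone is \emph{pointed} if $\lin K=\{0\}$.

The contingent cone $\Tan(S,x)$ to a set $S$ at $x\in S$ consists of the limits of $(x_k-x)/\eps_k$ with $x_k\in S$ and $\eps_k\downarrow0$. The Fr\'echet normal cone is $\widehat N_S(x)=\Tan(S,x)^\circ$. The Fr\'echet subdifferential $\widehat\partial f(x)$ and the singular subdifferential $\widehat\partial^\infty f(x)$ consist of the $\zeta$ such that $(\zeta,-1)$, respectively $(\zeta,0)$, belongs to $\widehat N_{\epi f}(x,f(x))$.

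\subsection{The bilateral minimal time function}
Throughout, $n\ge2$, and $F$ satisfies the assumptions of \cite{LN17}:
\begin{itemize}
\item[(F1)] the values of $F$ are nonempty, compact and convex;
\item[(F2)] $F$ is locally Lipschitz for the Hausdorff distance;
\item[(F3)] $F(x)\subset c(1+|x|)\BB$ for some constant $c$.
\end{itemize}
Then $T$ is lower semicontinuous, and each finite value $T(\alpha,\beta)$ is attained by a trajectory \cite{N06}. We put $\mathcal R(r)=\{T\le r\}$ and, when $0<r=T(\alpha,\beta)<+\infty$,
$$\mathcal N_F(\alpha,\beta)=\widehat N_{\epi T}(\alpha,\beta,r).$$

\begin{Theorem}[{\cite[Proposition 3.2, Theorems 3.6 and 3.9]{LN17}}]\label{Ng}
Let $0<r=T(\alpha,\beta)<+\infty$. Every $(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta)$ satisfies $h(\alpha,\zeta)=h(\beta,-\theta)\le0$, and
$$\mathcal N_F(\alpha,\beta)=\{(\zeta,\theta,h(\alpha,\zeta)):(\zeta,\theta)\in\widehat N_{\mathcal R(r)}(\alpha,\beta)\}.$$
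The two cones have the same dimension.
\end{Theorem}

Composing $F$ with the projection onto a large ball does not change $\epi T$ near $(\alpha,\beta,r)$. We may therefore assume that $F$ is bounded and globally Lipschitz. By the parametrization theorem \cite[Chapter 9]{AF}, we then have $F(x)=f(x,\BB)$ for a map $f:\R^n\times\BB\to\R^n$ which is Lipschitz, say with constant $L$. By Filippov's selection lemma \cite[Chapter 8]{AF}, every trajectory solves $\dot\gamma=f(\gamma,u(t))$ for some measurable control $u$. For a fixed control, the flow $\phi_t$ from time $0$ to time $t$ is a homeomorphism of $\R^n$, and $\phi_t^{\pm1}$ have Lipschitz constant $e^{L|t|}$.

\section{Necessary conditions}

\begin{Theorem}\label{nec}
If $0<r=T(\alpha,\beta)<+\infty$, then $N=\mathcal N_F(\alpha,\beta)$ is admissible. Consequently,
$$\dim N\le2n-1,\qquad\dim\widehat\partial^\infty T(\alpha,\beta)\le2n-2,\qquad\dim\lin N\le n-1 .$$
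\end{Theorem}

\begin{proof}
Let $\gamma$ be an optimal trajectory and $\phi_t$ the flow of its control. The graph of the bi-Lipschitz map $\phi_r$ contains $(\alpha,\beta)$ and lies in $\mathcal R(r)$. If $(\zeta,0,\lambda)\in N$, testing with $(\alpha+\eps\zeta,\phi_r(\alpha+\eps\zeta),r)$ gives $\eps|\zeta|^2\le o(\eps)$, so $\zeta=0$. The same argument with $\phi_r^{-1}$ completes the proof of (A1).

Let $v$ and $w$ be any cluster points of $(\gamma(t)-\alpha)/t$ and $(\beta-\gamma(r-t))/t$ as $t\downarrow0$. Then $v\in F(\alpha)$ and $w\in F(\beta)$. Let $(\zeta,\theta,\lambda)\in N$. Since $(\gamma(t),\beta,r-t)\in\epi T$, we have $\ip\zeta v\le\lambda$. By Theorem \ref{Ng}, $\lambda=h(\alpha,\zeta)\le\ip\zeta v$. Arguing likewise at $\beta$, we get
\begin{equation}\label{vw}
\lambda=\ip\zeta v=-\ip\theta w\le0\qquad\text{on }N .
\end{equation}

Suppose that $v=0$. Then $h(\alpha,\zeta)=\lambda=0$ on $N$. Let $t_k$ maximize $|\gamma-\alpha|$ on $[0,1/k]$. The maximum $d_k$ is positive, because $\gamma$ is optimal. Along a subsequence, $(\gamma(t_k)-\alpha)/d_k$ tends to a unit vector $v'$. From $(\gamma(t_k),\beta,r)\in\epi T$ we get $\ip\zeta{v'}\le0$ on $N$. On the other hand,
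$$\ip\zeta{\gamma(t_k)-\alpha}\ge\int_0^{t_k}h(\gamma(t),\zeta)\,dt\ge-L|\zeta|t_kd_k ,$$
so $\ip\zeta{v'}\ge0$. Thus $v'$ can replace $v$ in \eqref{vw}. The case $w=0$ is symmetric, and (A2) follows.

Finally, (A2) imposes two independent linear equations on $N$, and it gives $\widehat\partial^\infty T(\alpha,\beta)\subset v^\perp\times w^\perp$. By (A1) and (A2), the projection onto the first factor embeds $\lin N$ in $v^\perp$.
\end{proof}

We call a cone \emph{realizable} if it equals $\mathcal N_F(\alpha,\beta)$ for some $F$ satisfying (F1)--(F3) and some $\alpha,\beta$ with $0<T(\alpha,\beta)<+\infty$.

\begin{Lemma}\label{coord}
If $N$ is realizable and $U,V$ are $n\times n$ matrices with positive determinants, then $\{(U^{-\top}\zeta,V^{-\top}\theta,\lambda):(\zeta,\theta,\lambda)\in N\}$ is realizable.
\end{Lemma}

\begin{proof}
Let $N=\mathcal N_F(\alpha,\beta)$. By the disc theorem \cite[Chapter 8, \S3]{Hi}, there is a smooth diffeomorphism $\Psi$ of $\R^n$ which is the identity outside a compact set, equals $\alpha+U(x-\alpha)$ near $\alpha$, and equals $\beta+V(x-\beta)$ near $\beta$. Define $F'(\Psi(x))=D\Psi(x)F(x)$. Then $F'$ satisfies (F1)--(F3), and its minimal time function is $T\circ(\Psi^{-1}\times\Psi^{-1})$.
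\end{proof}

We may therefore use different positively oriented bases at $\alpha$ and at $\beta$. From now on we choose them so that $v=w=e_n$ in (A2). Put $m=n-1$ and write points of $\R^n$ as $(y,s)\in\R^m\times\R$. Then
\begin{equation}\label{NK}
N=\{((p,\lambda),(q,-\lambda),\lambda):(p,q,\lambda)\in K\}
\end{equation}
for a closed convex cone $K\subset\R^m\times\R^m\times(-\infty,0]$. Condition (A1) says that $p=0$ is equivalent to $q=0$ for $(p,q,0)\in K$. We shall always write
$$P=K^\circ,\qquad\pi((a,s_0),(b,s_1),\tau)=(a,b,\tau+s_0-s_1).$$
Thus $(0,0,1)\in P$ and $N^\circ=\pi^{-1}(P)$.

\section{Dynamics with prescribed normal cones}

\subsection{Chains}
A \emph{stage} is a globally Lipschitz multifunction $G:\R^m\rightrightarrows\R^m\times\R$ with nonempty compact convex values. It \emph{leads from $a$ to $b$ at cost $t$} if $(\dot y,\dot c)\in G(y)$ has a solution on $[0,1]$ going from $(a,0)$ to $(b,t)$. A \emph{chain} is a finite sequence of stages, applied one after another, with the costs added. We denote by $E$ the set of $(a,b,t)$ such that the chain leads from $a$ to $b$ at cost $t$.

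We shall often use three kinds of stages.
\begin{itemize}
\item If $Y$ is a Lipschitz vector field, $G=\{(Y,0)\}$ applies the time-one map of $Y$ at no cost, and $-Y$ gives the inverse map. This includes the \emph{shears}, which add to one coordinate a Lipschitz function of the others.
\item If $c$ is a Lipschitz function, $G=\{(0,c)\}$ \emph{charges} $c(y)$ without moving $y$.
\item The constant stages $D_\pm=[0,1]\cdot(\pm e_1,0)$ allow a free motion along $\pm e_1$.
\end{itemize}

\begin{Lemma}\label{susp}
The cone $N$ in \eqref{NK} is realizable if there is a chain such that
\begin{itemize}
\item[(i)] $0\in E\subset P$, and $t\ge0$ whenever $(0,0,t)\in E$;
\item[(ii)] $P$ is the closed convex cone generated by $\Tan(E,0)$ and $(0,0,1)$.
\end{itemize}
Moreover, $F$ can be taken bounded and globally Lipschitz, and such that
\begin{equation}\label{support}
\epi T\cap(\mathcal O\times\R)\subset(\alpha,\beta,r)+N^\circ
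\end{equation}
for some neighborhood $\mathcal O$ of $(\alpha,\beta)$.
\end{Lemma}

\begin{proof}
Solutions of the chain that start in $\BB$ stay in a fixed ball. After composition with the projection onto a larger ball, the stages $G_i$ are bounded, and the part of $E$ with $|a|\le1$ is unchanged. Take tent functions $\vartheta_i\ge0$ of integral $1$, with successive disjoint supports in $(0,r)$, and put $G(s,y)=\sum_i\vartheta_i(s)G_i(y)$. If $r$ is large, the tents can be taken so low that $|c|\le1/2$ for all $(u,c)\in G(s,y)$. Define
$$F(y,s)=\Big\{\frac{(u,1)}{1+c}:(u,c)\in G(s,y)\Big\}.$$
The values are convex, being projective images of convex sets, and $F$ is bounded and Lipschitz.

Along a trajectory of $F$ we have $2/3\le\dot s\le2$. With $s$ as the parameter, \eqref{DI} becomes $(dy/ds,\,dt/ds-1)\in G(s,y)$, which is a reparametrization of the chain. Hence, for small $a,b,s_0,s_1$,
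$$T((a,s_0),(b,r+s_1))=r+s_1-s_0+\min\{t:(a,b,t)\in E\},$$
where $\min\emptyset=+\infty$. Let $\alpha=(0,0)$ and $\beta=(0,r)$. By (i), $T(\alpha,\beta)=r$. Over a neighborhood of $(\alpha,\beta)$, the epigraph coincides with $(\alpha,\beta,r)+\pi^{-1}(E+\R_+(0,0,1))$. This gives \eqref{support}. By (ii), the contingent cone of the epigraph has closed convex hull $\pi^{-1}(P)=N^\circ$.
\end{proof}

\begin{Lemma}\label{scales}
{\rm(a)} Let $d\ge2$ and let $x_j\in\R^d\setminus\{0\}$, $j\ge1$, satisfy $|x_{j+1}|\le|x_j|/10$. There is a Lipschitz vector field, vanishing at $0$, whose time-one map sends each $x_j$ to $|x_j|e_1$.

{\rm(b)} Let $I_j\subset\R\setminus\{0\}$ be compact intervals, $d_j=\dist(0,I_j)$, and suppose that $I_{j+1}\subset[-d_j/10,d_j/10]$. Let the numbers $L_j^\omega$ satisfy $|L_j^\omega|\le Cd_j$ for all $\omega$ in some index set. Then there are functions $\psi_\omega$ and a nondecreasing Lipschitz function $g$ on $\R$, all vanishing at $0$, such that $g$ is constant on each $I_j$, $\psi_\omega=L_j^\omega$ on $I_j$, and
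\begin{equation}\label{psi}
|\psi_\omega(s')-\psi_\omega(s)|\le|g(s')-g(s)|\qquad\text{for all }s,s'\in\R .
\end{equation}
\end{Lemma}

\begin{proof}
(a) Choose uniformly bounded skew-symmetric matrices $\Omega_j$ with $e^{\Omega_j}x_j=|x_j|e_1$, and take
$$Y(x)=\sum_j\Big(1-2\Big|\frac{|x|}{|x_j|}-1\Big|\Big)_+\Omega_jx .$$
The terms are uniformly Lipschitz and have disjoint supports, and the flow preserves $|x|$.

(b) The prescribed values define a $3C$-Lipschitz function on $\{0\}\cup\bigcup_jI_j$. Let $\psi_\omega$ be a $3C$-Lipschitz extension to $\R$. Let $g(0)=0$, with $g'=0$ on $\bigcup_jI_j$ and $g'=3C$ elsewhere. Then $|\psi_\omega'|\le g'$ a.e.
\end{proof}

\subsection{Compact subdifferentials}
For a set $S\subset\R^n\times\R^n$, consider the following conditions.
\begin{itemize}
\item[(S1)] There are $v,w\in\R^n$ with $\ip\zeta v=-1$ and $\ip\theta w=1$ for all $(\zeta,\theta)\in S$.
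\item[(S2)] (For $n=2$ only.) If $(\zeta,\theta),(\zeta',\theta')\in S$ and $\det(\zeta,\zeta')\det(\theta,\theta')<0$, then $(\zeta,\theta')\in S$.
\end{itemize}
Both are invariant under the changes of basis in Lemma \ref{coord}. When $v=w=e_n$, we can write $S=\{((p,-1),(q,1)):(p,q)\in Q\}$, and (S2) becomes
\begin{equation}\label{exch}
(p,q),(p',q')\in Q,\quad(p-p')(q-q')>0\quad\Longrightarrow\quad(p,q')\in Q .
\end{equation}

\begin{Proposition}\label{Pcompact}
Let $S$ be a nonempty compact convex set satisfying {\rm(S1)}, and also {\rm(S2)} if $n=2$. Then $S=\widehat\partial T(\alpha,\beta)$ for some $\alpha\ne\beta$ and some $F$ whose values all contain a fixed ball $\eta\BB$, $\eta>0$.
\end{Proposition}

\begin{proof}
We realize $N=\R_+(S\times\{-1\})$. Here $K=\R_+(Q\times\{-1\})$, and $P$ is the epigraph of the support function $\sigma$ of $Q$. Let $\mathcal D=\{(a,b):a\ne0,\ b\ne0\}$ if $n\ge3$, and $\mathcal D=\{(a,b):ab>0\}$ if $n=2$. Then
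$$Q=\{(p,q):\ip pa+\ip qb\le\sigma(a,b)\text{ for all }(a,b)\in\mathcal D\}.$$
This is clear for $n\ge3$. For $n=2$, convexity and \eqref{exch} give $Q=(Q+\R^2_+)\cap(Q-\R^2_+)$, and these two sets are intersections of half-planes with normals in $\overline{\mathcal D}$. Since $\mathcal D$ is open and symmetric, taking polars shows that $P$ is generated by $(0,0,1)$ and the points $(a,b,\sigma(a,b))$ with $(a,b)\in\mathcal D$.

Choose $(a_j,b_j)\in\mathcal D$ whose directions cluster at every direction of $\mathcal D$, with
$$|a_1|,|b_1|\le\tfrac12,\qquad\max\{|a_{j+1}|,|b_{j+1}|\}\le\tfrac1{10}\min\{|a_j|,|b_j|\}.$$
For $n\ge3$, Lemma \ref{scales}(a) gives maps $\Theta,\Theta'$ with $\Theta(a_j)=R_je_1$ and $\Theta'(b_j)=R_j'e_1$, where $R_j=|a_j|$ and $R'_j=|b_j|$. For $n=2$, let $\Theta=\Theta'$ be the identity, $R_j=a_j$ and $R'_j=b_j$. In both cases the interval $I_j$ with endpoints $R_j,R_j'$ does not contain $0$. For $\omega=(p,q)\in Q$ put
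\begin{equation}\label{labels}
L_j^\omega=-\ip p{a_j}\ \text{ if }|R_j|\le|R'_j|,\qquad L_j^\omega=\ip q{b_j}\ \text{ otherwise.}
\end{equation}
Let $\psi_\omega$ and $g$ be given by Lemma \ref{scales}(b), and let $y^1$ be the first coordinate of $y$. Consider the following chain.
\begin{enumerate}
\item Apply $\Theta$, then charge $\sup_\omega\{\ip p{\Theta^{-1}(y)}+\psi_\omega(y^1)\}$.
\item Charge $-g(y^1)$, apply $D_+$, and charge $g(y^1)$.
\item Charge $g(y^1)$, apply $D_-$, and charge $-g(y^1)$.
\item Charge $\sup_\omega\{\ip q{\Theta'^{-1}(y)}-\psi_\omega(y^1)\}$, then apply $\Theta'^{-1}$.
\end{enumerate}
In (2) and in (3), moving $y^1$ from $s$ to $s'$ costs $|g(s')-g(s)|$. By \eqref{psi}, the total cost from $a$ to $b$ is at least $\ip pa+\ip qb$ for every $\omega$. So $E\subset P$, and clearly $0\in E$. Starting from $a_j$, we can cross $I_j$ at no cost and arrive at $b_j$. By \eqref{labels}, one of the two suprema is then $0$ and the other is $\sigma(a_j,b_j)$. Hence $(a_j,b_j,\sigma(a_j,b_j))\in E$, and Lemma \ref{susp} applies.

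Returning to the original bases, we have a bounded Lipschitz $F$ with $\widehat\partial T(\alpha,\beta)=S$. By \eqref{support}, on a fixed neighborhood of $(\alpha,\beta)$,
\begin{equation}\label{lower}
T(\alpha',\beta')\ge r+\ip\zeta{\alpha'-\alpha}+\ip\theta{\beta'-\beta}\qquad\text{for all }(\zeta,\theta)\in S .
\end{equation}
Let $F_\eta(x)$ be the convex hull of $F(x)\cup\eta\BB$, and let $T_\eta\le T$ be its minimal time function. A trajectory of $F_\eta$ of duration $t\le r+1$ solves
$$\dot\gamma=(1-\mu)f(\gamma,u)+\mu\eta u'$$
with measurable $u,u'\in\BB$ and $\mu\in[0,1]$. Put $\Delta=\int_0^t\mu$. Dropping the last term and keeping the initial point gives a reparametrized trajectory of $F$ of duration $t-\Delta$. Its endpoint is within $e^{L(r+1)}\eta\Delta$ of $\gamma(t)$. Take $\eta$ small, so that in particular $e^{L(r+1)}\eta|\theta|\le1$ on $S$. Then \eqref{lower} also holds for $T_\eta$, on a smaller neighborhood. Therefore $T_\eta(\alpha,\beta)=r$ and $S\subset\widehat\partial T_\eta(\alpha,\beta)\subset\widehat\partial T(\alpha,\beta)=S$.
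\end{proof}

\subsection{General cones}
Normals with $\lambda=0$ do not see the cost. To respect them we penalize unwanted trajectories by displacing them. In this subsection we write
$$y=(x,\xi,z)\in\R^d\times\R^\ell\times\R,\qquad d=n-2-\ell,\qquad e=(0,0,1)\in\R^m,$$
and $\xi(y)$ denotes the $\xi$-component of $y$. Let $Q$ be a set of unit vectors $\omega=(p,q,\lambda)$ with $\lambda\le0$.

A \emph{potential} is a family $\varphi=(\varphi_\omega)_{\omega\in Q}$ of functions on $\R^m$ such that, for some $M\ge1$ and all $\omega$, the function $\varphi_\omega$ is $M$-Lipschitz, vanishes at $0$, and satisfies
$$\varphi_\omega(y+se)\le\varphi_\omega(y)-s/M\qquad(y\in\R^m,\ s\ge0).$$
A chain \emph{carries $\varphi$ to $\varphi'$} if $0\in E$ and
$$\xi(b)=\xi(a),\qquad\varphi'_\omega(b)+\lambda t\le\varphi_\omega(a)\qquad\text{for all }(a,b,t)\in E,\ \omega\in Q .$$
Such chains can be concatenated.

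\begin{Lemma}\label{match}
Suppose that two potentials $\varphi,\varphi'$ agree on a set $W\subset\{z=0\}$ containing $0$. Then $\varphi$ is carried to $\varphi'$ by a chain which has no cost and fixes each point of $W$.
\end{Lemma}

\begin{proof}
Let $M$ serve for both potentials, and put $y_0=(x,\xi,0)$. The time-one map of $\dot z=2(\log M)|z|$ replaces $z$ by $z'=\max\{M^2z,M^{-2}z\}$. Considering the two signs of $z$ separately, we see that
$$\varphi'_\omega(y_0+z'e)-\varphi'_\omega(y_0)\le\varphi_\omega(y_0+ze)-\varphi_\omega(y_0).$$
Also $\varphi'_\omega(y_0)-\varphi_\omega(y_0)\le2M\dist(y_0,W)$. It suffices to follow this map by the shear that adds $2M^2\dist(y_0,W)$ to $z'$.
\end{proof}

Let $0<R_j\le1$ and $R_{j+1}\le R_j/10$. The functions $\chi_j(x)=(1-2|x-R_je_1|/R_j)_+$ have disjoint supports. Hence numbers $U_j^\omega$ with $|U_j^\omega|\le CR_j$ define a potential
$$\Phi[R,U]_\omega(y)=\sum_jU_j^\omega\chi_j(x)-z .$$
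In the next lemma the costs $\tau_j$ may be much larger than $R_j$.

\begin{Lemma}\label{pay}
Let $C>0$ and $|U_j^\omega|,|V_j^\omega|\le CR_j$. Let $(\tau_j)$ be a bounded sequence with $\tau_j\ge-CR_j$ and $V_j^\omega+\lambda\tau_j\le U_j^\omega$ for all $j,\omega$. Then there is a stage which carries $\Phi[R,U]$ to $\Phi[R,V]$ and leads from each point $(R_je_1,\xi,0)$ to itself at cost $\tau_j$.
\end{Lemma}

\begin{proof}
Put $\tau_j'=\tau_j+2CR_j>0$ and $\Delta_j^\omega=V_j^\omega-U_j^\omega-2C\lambda R_j$. Then $\Delta_j^\omega+\lambda\tau_j'\le0$ and $\Delta_j^\omega\le4CR_j$. For $c\ge0$ let
$$\Pi(x,c)=4C\sum_jR_j\big(\chi_j(x)-c/\tau_j'\big)_+\in[0,4C].$$
This function is continuous and convex in $c$, and Lipschitz in $x$ uniformly in $c$. Hence
$$G(y)=\Big\{\Big(\nu e,\ c-2C\sum_jR_j\chi_j(x)\Big):0\le c\le\sup_j\tau'_j,\ \ \Pi(x,c)\le\nu\le4C\Big\}$$
is a stage. It has $(0,0)\in G(0)$. At $x=R_je_1$, the choice $c=\tau_j'$, $\nu=0$ gives the cost $\tau_j$.

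Along a solution, $x$ is constant, so the total increment belongs to the fixed convex set $G(y)$. Let $\nu,c$ be its parameters. If all $\chi_j(x)$ vanish, the required inequality is $\lambda c\le\nu$, which holds. If $\chi=\chi_j(x)>0$, put $\vartheta=c/\tau_j'$. The required inequality is then $\chi\Delta_j^\omega+\lambda\vartheta\tau_j'\le\nu$, and indeed
$$\chi\Delta_j^\omega+\lambda\vartheta\tau_j'\le\min\{\chi,\vartheta\}(\Delta_j^\omega+\lambda\tau_j')+(\chi-\vartheta)_+\Delta_j^\omega\le\Pi(x,c)\le\nu .$$
\end{proof}

\begin{Proposition}\label{Pgeneral}
Every admissible cone $N$ with $\ell=\dim\lin N\le n-4$ is realizable. The cone $\{0\}$ is realizable for every $n\ge2$.
\end{Proposition}

\begin{proof}
Let $N_1,N_2$ be the projections of $N$ onto the $\zeta$- and $\theta$-factors, and let $\Lambda_1,\Lambda_2$ be those of $\lin N$. By (A1) and (A2), the kernels of these projections meet $N$ only at $0$. Hence $N_i$ is closed, $\lin N_i=\Lambda_i$ has dimension $\ell$, and $N\setminus\lin N$ projects into $N_i\setminus\Lambda_i$. Also $v\in\Lambda_1^\perp$ and $w\in\Lambda_2^\perp$.

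The vectors of $\Lambda_1^\perp$ that are strictly positive on $N_1\setminus\Lambda_1$ form a nonempty open subset of $\Lambda_1^\perp$. Choose one, $v_0$, independent of $v$. Similarly choose $w_0\in\Lambda_2^\perp$, independent of $w$ and strictly negative on $N_2\setminus\Lambda_2$. Let $(\zeta_i,\theta_i,0)$ be a basis of $\lin N$. At $\alpha$, take $v$ and $v_0$ as the basis vectors for $s$ and $z$. Complete them to a basis of $\Lambda_1^\perp$ by the basis vectors for $x$, and take vectors dual to the $\zeta_i$ for $\xi$. At $\beta$, do the same with $w$, $w_0$ and the $-\theta_i$.

If $\ell\le n-4$, then $d\ge2$, and both bases can be oriented positively by changing the sign of one $x$-vector. In these bases,
\begin{equation}\label{normal}
(\lin K)^\perp=\{(a,b,t):\xi(a)=\xi(b)\},\qquad\ip pe>0>\ip qe\ \text{ on }K\setminus\lin K .
\end{equation}
We distinguish three cases.

\medskip
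\textbf{Case 1.} \emph{$K$ is a subspace.} Then $P=\{\xi(a)=\xi(b)\}$. Charge $-|y|$, and then apply the constant stage $\{(u,0):|u|\le1,\ \xi(u)=0\}$. We get $\Tan(E,0)=\{(a,b,-|a|):\xi(a)=\xi(b)\}$, and Lemma \ref{susp} applies. With $\xi$ absent, the same chain realizes $\{0\}$ for every $n\ge2$.

\medskip
\textbf{Case 2.} \emph{$\lambda$ does not vanish identically on $K$.} Then $t\ge-C(|a|+|b|)$ on $P$. Let $Q$ be the compact set of unit vectors in $K\cap(\lin K)^\perp$. By \eqref{normal}, there is $\kappa\in(0,1/2]$ with $\ip pe\ge2\kappa$ and $\ip qe\le-2\kappa$ on $Q$. Thus $-\ip p\cdot$ and $\ip q\cdot$ are potentials, and any chain carrying the first to the second satisfies (i) of Lemma \ref{susp}.

The points of $P$ with $a\ne0$ and $b\ne0$ are dense in $P$, since $P$ spans $(\lin K)^\perp$. Choose a sequence $(a_j,b_j,t_j)\to0$ of such points, whose directions cluster at every direction of $P$, with
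\begin{equation}\label{lac}
|a_1|,|b_1|\le\tfrac12,\qquad\max\{|a_{j+1}|,|b_{j+1}|\}\le\tfrac\kappa{320}\min\{|a_j|,|b_j|\}.
\end{equation}
It suffices to carry $-\ip p\cdot$ to $\ip q\cdot$ by a chain with $(a_j,b_j,t_j)\in E$ for all $j$.

\smallskip
\emph{Step 1: moving the points to a standard position.} Write $a_j=(x_j,\xi_j,z_j)$ and $\bar a_j=(\xi_j,z_j)$. Let $J=\{j:|x_j|\le\kappa|a_j|/8\}$, so that $|\bar a_j|\ge|a_j|/2$ for $j\in J$. Define
$$k(\xi,z)=\kappa\sup_{i\in J}\big(|a_i|/4-|(\xi,z)-\bar a_i|\big)_+ ,$$
with $k=0$ if $J$ is empty. This function is $\kappa$-Lipschitz and $k(0)=0$. Put $R_j=|x_j+k(\bar a_j)e_1|$. If $j\in J$, then $k(\bar a_j)\ge\kappa|a_j|/4$. If $j\notin J$, then by \eqref{lac} the terms with $i<j$ vanish at $\bar a_j$, and $k(\bar a_j)\le\kappa|a_j|/16$. In both cases
\begin{equation}\label{radii}
\kappa|a_j|/16\le R_j\le2|a_j| .
\end{equation}
In particular $R_{j+1}\le R_j/10$. Let $\Theta$ be the composition of three maps: first the shear $x\mapsto x+k(\xi,z)e_1$; then the map of Lemma \ref{scales}(a) for the points $x_j+k(\bar a_j)e_1$, acting on $x$; and finally the shear $z\mapsto z-\sum_jz_j\chi_j(x)$, which is Lipschitz by \eqref{radii}. The second map is where $d\ge2$ is needed. The map $\Theta$ preserves $\xi$, fixes $0$, and satisfies
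$$\Theta(a_j)=y_j:=(R_je_1,\xi_j,0).$$
The last two maps commute with translations along $e$. Hence $\Theta^{-1}(y+se)-\Theta^{-1}(y)$ differs from $se$ by at most $\kappa s$, and $-\ip p{\Theta^{-1}(\cdot)}$ is a potential.

In the same way we obtain $\Theta'$ and $R'_j$ such that $\Theta'(b_j)=y'_j:=(R'_je_1,\xi_j,0)$ and $\ip q{\Theta'^{-1}(\cdot)}$ is a potential. By \eqref{lac} and \eqref{radii}, all radii are at most $1$, and $\max\{R_{j+1},R'_{j+1}\}\le\min\{R_j,R'_j\}/10$.

\smallskip
\emph{Step 2: changing the scale.} Let $I_j$ be the interval with endpoints $R_j,R'_j$, and define $L_j^\omega$ by \eqref{labels}. Then $|L_j^\omega|\le(16/\kappa)\min I_j$, so Lemma \ref{scales}(b) gives $\psi_\omega$ and $g$. Let $x^1$ be the first coordinate of $x$. Subtract $g(x^1)$ from $z$, apply $D_+$, and add $g(x^1)$ to $z$. Then add $g(x^1)$ to $z$, apply $D_-$, and subtract $g(x^1)$ from $z$.

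In each half of this chain, moving $x^1$ from $s$ to $s'$ raises $z$ by $|g(s')-g(s)|$. By \eqref{psi}, the chain carries the potential $\Psi_\omega(y)=\psi_\omega(x^1)-z$ to itself. It leads from $y_j$ to $y'_j$ at no cost.

\smallskip
\emph{Step 3: assembling the chain.} Put $A_j^\omega=-\ip p{a_j}$ and $B_j^\omega=\ip q{b_j}$, so that $B_j^\omega+\lambda t_j\le A_j^\omega$. We pay the cost $t_j$ at the larger of the two radii. Namely, let $(\tau_j,\tilde\tau_j)=(0,t_j)$ if $R_j\le R'_j$, and $(\tau_j,\tilde\tau_j)=(t_j,0)$ otherwise. Since $t_j\ge-C\max\{R_j,R_j'\}$ for a suitable $C$, Lemma \ref{pay} applies to the data $(R,A,L,\tau)$ and to the data $(R',L,B,\tilde\tau)$. Now consider the sequence of potentials
\begin{align*}
-\ip p\cdot\ &\to\ -\ip p{\Theta^{-1}(\cdot)}\ \Rightarrow\ \Phi[R,A]\ \to\ \Phi[R,L]\ \Rightarrow\ \Psi\ \to\ \Psi\\
&\Rightarrow\ \Phi[R',L]\ \to\ \Phi[R',B]\ \Rightarrow\ \ip q{\Theta'^{-1}(\cdot)}\ \to\ \ip q\cdot .
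\end{align*}
The simple arrows are, in order, $\Theta$, Lemma \ref{pay}, Step 2, Lemma \ref{pay}, and $\Theta'^{-1}$. The double arrows are given by Lemma \ref{match}, with $W=\{0,y_1,y_2,\dots\}$ for the first two and $W=\{0,y'_1,y'_2,\dots\}$ for the last two. The resulting chain leads from $a_j$, through $y_j$ and $y'_j$, to $b_j$, at cost $\tau_j+\tilde\tau_j=t_j$.

\medskip
\textbf{Case 3.} \emph{$\lambda=0$ on $K$, and $K$ is not a subspace.} The cone $N^+=N+\R_+(-v^*,w^*,-1)$, where $\ip{v^*}v=\ip{w^*}w=1$, is closed and admissible, has the same lineality space as $N$, and satisfies $N=N^+\cap\{\lambda=0\}$. Take the bases and the chain given by Case 2 for $N^+$, and let $P^+$ be the corresponding polar cone. Then $P$ is the closure of $P^++\R(0,0,1)$, and $(0,e,0)\in P^+$.

Append the constant stage $\{(\nu e,c):c^2\le\nu\le1\}$. The new set $E$ lies in $P$. It contains the old one and the points $(0,c^2e,c)$, $|c|\le1$. Thus $(0,0,-1)\in\Tan(E,0)$, which gives (ii) of Lemma \ref{susp}. If $(0,0,t)\in E$, then $(0,-\nu e,t-c)\in P^+$ for some $\nu\ge c^2$. Pairing with an element of $K\setminus\lin K$ and using \eqref{normal} gives $\nu=0$. Hence $c=0$ and $t\ge0$. So (i) holds as well.
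\end{proof}

\section{The obstruction and the main results}

In this section we write points of $\R^n$ as $(y,s)=(x,\rho,s)\in\R\times\R^{n-2}\times\R$. If $n\ge3$, we further write $\rho=(\xi,z)\in\R^{n-3}\times\R$. The symbols $x(\cdot),\rho(\cdot),\dots$ denote the coordinate maps. When $n=2$, all terms and conditions involving $\rho,\xi,z$ are to be omitted.

The next proposition concerns trajectories whose endpoints lie on opposite sides of an optimal trajectory. Under its hypotheses they must cross a hypersurface made of trajectories, and so can be split in two.

\begin{Proposition}\label{cross}
Let $N=\mathcal N_F(\alpha,\beta)$ have the form \eqref{NK}, and put $\mathcal E=\epi T-(\alpha,\beta,r)$ and $\mathcal T=\Tan(\mathcal E,0)$. Assume that
\begin{itemize}
\item[(H1)] $P$ contains no line on which $a=0$, and no line on which $b=0$;
\item[(H2)] $\xi(a)=\xi(b)$ and $z(a)\le z(b)$ for all $(a,b,t)\in P$.
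\end{itemize}
Then there is a constant $C$ with the following property. Let $(a,b,t)\in\pi(\mathcal T)$ and $\Delta=|\rho(a)|+|\rho(b)|$. If
$$x(a)x(b)<0\qquad\text{and}\qquad\min\{|x(a)|,|x(b)|\}>C\Delta ,$$
then there are $(a,b^*,t_1)\in P$ and $(a^*,b,t_2)\in P$ with
$$|a^*|,|b^*|\le C\Delta,\qquad t_1+t_2\le t+C\Delta .$$
\end{Proposition}

\begin{proof}
Constants denoted by $C$ depend only on $F,\alpha,\beta$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on the tangent vector under consideration.

By (H1), $P$ does not contain the line $\R(0,0,1)$, so $K$ has an element with $\lambda=-1$. This element and (H2) show that every $(\bar a,\bar b,\bar\tau)\in\mathcal E$ satisfies
\begin{equation}\label{basic}
\begin{gathered}
\xi(\bar b)=\xi(\bar a)+o,\qquad z(\bar a)\le z(\bar b)+o,\\
s(\bar b)-s(\bar a)-\bar\tau\le C(|y(\bar a)|+|y(\bar b)|)+o,
\end{gathered}
\end{equation}
where $o$ stands for $o(|(\bar a,\bar b,\bar\tau)|)$.

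\smallskip
\emph{Step 1: a reference trajectory.} Let $(a,b,t)=\pi(\hat a,\hat b,\tau)$ with $(\hat a,\hat b,\tau)\in\mathcal T$. After decreasing $\tau$, which only strengthens the conclusion, there are $\eps_k\downarrow0$ and optimal trajectories $\gamma_k$ on $[0,r_k]$ with
$$(\gamma_k(0),\gamma_k(r_k),r_k)=(\alpha,\beta,r)+\eps_k(\hat a,\hat b,\tau)+o(\eps_k).$$
Here we used that $(r_k-r)/\eps_k$ is bounded below, because $\widehat\partial T(\alpha,\beta)\ne\emptyset$. Put $\tilde\gamma_k(\sigma)=\gamma_k(\sigma r_k/r)$ for $\sigma\in[0,r]$. By compactness of trajectories, we may assume that $\tilde\gamma_k$ converges uniformly to an optimal trajectory $\gamma$ from $\alpha$ to $\beta$.

Let $v$ be a cluster point of $(\gamma(\sigma)-\alpha)/\sigma$ as $\sigma\downarrow0$. By \eqref{vw}, $\pm\pi(v-e_n,0,0)\in P$, so $v=e_n$ by (H1). The same holds at $\beta$. Hence $\gamma$ has one-sided derivative $e_n$ at both ends, and $e_n\in F(\alpha)\cap F(\beta)$. Extend the control of $\gamma$ to $\R$ by constants, so that $\gamma$ has two-sided derivative $e_n$ at $0$ and at $r$. Let $\phi_\sigma$ be the flow of this control.

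\smallskip
\emph{Step 2: a family of trajectories.} Define
$$\Gamma(\xi,z)=\begin{cases}\alpha+(0,\xi,z,0),&z\ge0,\\ \phi_r^{-1}\big(\phi_r(\alpha+(0,\xi,0,0))+ze_{n-1}\big),&z\le0,\end{cases}$$
and $\Gamma=\alpha$ if $n=2$. For $\omega=(\rho,\delta)\in\R^{n-2}\times\R$ let
$$X_\omega(\sigma)=\phi_{\sigma+\delta}(\Gamma(\rho)),\qquad A(\omega)=X_\omega(0)-\alpha,\qquad B(\omega)=X_\omega(r)-\beta .$$
The $X_\omega$ are trajectories depending continuously on $\omega$, with $X_0=\gamma$ and $(A(\omega),B(\omega),0)\in\mathcal E$. For $Z=A$ and $Z=B$, Gronwall's lemma and Step 1 give
\begin{equation}\label{Z1}
Z(\omega)=Z(\rho,0)+\delta e_n+o(|\omega|),\qquad|Z(\rho,0)|\le C|\rho| .
\end{equation}
Moreover, with $o=o(|\omega|)$,
\begin{equation}\label{Z2}
\xi(Z(\omega))=\xi+o,\qquad
\begin{cases}z(Z(\omega))\ge z-C|\xi|-o&\text{if }z\ge0,\\ z(Z(\omega))\le z+C|\xi|+o&\text{if }z\le0.\end{cases}
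\end{equation}
Indeed, for $z\ge0$ this holds for $A$ by definition, and then for $B$ by \eqref{basic}. For $z\le0$ it holds for $B$, because $B(\xi,z,0)=B(\xi,0,0)+ze_{n-1}$, and then for $A$ by \eqref{basic}.

\smallskip
\emph{Step 3: trajectories that meet $X_\omega$.} Suppose that
\begin{equation}\label{two}
(\bar a,B(\omega),\tau_1)\in\mathcal E\qquad\text{and}\qquad(A(\omega),\bar b,\tau_2)\in\mathcal E .
\end{equation}
By \eqref{basic}--\eqref{Z2}, with $o=o(|\omega|+|(\bar a,\bar b,\tau_1,\tau_2)|)$,
\begin{equation}\label{meet}
\begin{aligned}
&\xi=\xi(\bar a)+o,\\
&z\le z(\bar b)+C|\xi|+o\ \text{ if }z\ge0,\qquad z\ge z(\bar a)-C|\xi|-o\ \text{ if }z\le0,\\
&\delta\le s(\bar a)+\tau_1+C(|\rho|+|y(\bar a)|)+o,\\
&\delta\ge s(\bar b)-\tau_2-C(|\rho|+|y(\bar b)|)-o .
\end{aligned}
\end{equation}
We use this twice.

First, suppose that $X_\omega(\sigma)=X_{-c\omega}(\sigma)$ with $c\in[0,1]$ and $\sigma\in[0,r]$. Exchanging the tails gives \eqref{two} with $\bar a=A(-c\omega)$, $\bar b=B(-c\omega)$ and $\tau_1=\tau_2=0$. Then \eqref{meet}, together with \eqref{Z1} and \eqref{Z2}, shows in turn that $(1+c)|\xi|$, $(1+c)|z|$ and $(1+c)|\delta|$ are $o(|\omega|)$, uniformly in $c$ and $\sigma$. So, for all small $R>0$,
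\begin{equation}\label{lateral}
X_\omega(\sigma)\ne X_{-c\omega}(\sigma)\qquad\text{if }|\omega|=R,\ c\in[0,1],\ \sigma\in[0,r].
\end{equation}

Second, suppose that $X_\omega(\sigma)=\tilde\gamma_k(\sigma)$. Then \eqref{two} holds with
$$\bar a=\gamma_k(0)-\alpha,\quad\bar b=\gamma_k(r_k)-\beta,\quad\tau_1=\tfrac\sigma r(r_k-r),\quad\tau_2=r_k-r-\tau_1 ,$$
and \eqref{meet} gives
\begin{equation}\label{pre}
|\rho|\le C\eps_k\Delta+o(|\omega|+\eps_k),\qquad|\delta|\le O(\eps_k)+o(|\omega|+\eps_k).
\end{equation}
If $R$ is small, $|\omega|\le R$ and $k$ is large, the errors can be absorbed, and \eqref{pre} implies
\begin{equation}\label{post}
\omega=O(\eps_k),\qquad|\rho|\le C\eps_k\Delta+o(\eps_k).
\end{equation}

\smallskip
\emph{Step 4: a meeting exists.} On $\Omega=[-1,1]\times\{|\omega|\le R\}\subset\R^n$ define
$$H_\sigma(u,\omega)=X_{(1-u_-)\omega}(\sigma)-X_{-(1-u_+)\omega}(\sigma)+u\big(\gamma(\sigma)-\tilde\gamma_k(\sigma)\big).$$
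We claim that, for small $R$ and large $k$, no convex combination $\mu H_0+(1-\mu)\Lambda$ vanishes on $\partial\Omega$, where $\Lambda(u,\omega)=(-u\eps_kx(a),\omega)$. We have
$$H_0(u,\omega)=A(c_1\omega)-A(-c_2\omega)-u\eps_k\hat a+o(\eps_k),$$
with $c_1,c_2\in[0,1]$ and $\max\{c_1,c_2\}=1$. Suppose that the combination vanishes at $(u,\omega)\in\partial\Omega$. With $C$ as in \eqref{Z2} and the convention $0/0=0$, consider the linear functional
$$\nu(\cdot)=(C+1)\ip{\xi/|\xi|}{\xi(\cdot)}+\sgn(z)\,z(\cdot).$$
By \eqref{Z2}, $\pm\nu(A(\pm c\omega))\ge c|\rho|-o(|\omega|)$ for $c\in[0,1]$. Also $\nu(\Lambda(u,\omega))\ge|\rho|$. Applying $\nu$ to the combination gives the first inequality in \eqref{pre}. The last coordinate of the combination and \eqref{Z1} then give the second. Hence \eqref{post} holds, so $|\omega|<R$ and $|u|=1$. The first coordinate now yields
$$\eps_k|x(a)|\le C|\rho|+o(\eps_k)\le C\eps_k\Delta+o(\eps_k).$$
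This is impossible for large $k$ if the constant in the statement is large enough. The claim is proved.

Thus the Brouwer degree of $H_0$ on $\Omega$ with respect to $0$ is $-\sgn x(a)$. In the same way, that of $H_r$ is $-\sgn x(b)$. The two differ, so some $H_\sigma$ vanishes on $\partial\Omega$. By \eqref{lateral}, compactness, and the uniform convergence $\tilde\gamma_k\to\gamma$, this zero does not have $|\omega|=R$ when $k$ is large. So $|u|=1$. Since
$$H_\sigma(1,\omega)=X_\omega(\sigma)-\tilde\gamma_k(\sigma)=-H_\sigma(-1,-\omega),$$
we obtain $\sigma_k$ and $\omega_k$ with $|\omega_k|\le R$ and $X_{\omega_k}(\sigma_k)=\tilde\gamma_k(\sigma_k)$.

\smallskip
\emph{Step 5: conclusion.} Divide the corresponding points \eqref{two} by $\eps_k$. By \eqref{post} and \eqref{Z1}, along a subsequence they converge to points $(\hat a,\hat b^*,\tau_1^*)$ and $(\hat a^*,\hat b,\tau_2^*)$ of $\mathcal T$, with $\tau_1^*+\tau_2^*=\tau$. Moreover, $\hat a^*$ and $\hat b^*$ lie within $C\Delta$ of the same multiple of $e_n$. Their images under $\pi$ belong to $P$ and have the required properties, since $t_1+t_2=t+s(\hat a^*)-s(\hat b^*)$.
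\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $n\ge2$ and $0\le\ell\le n-1$. Every admissible cone $N\subset\R^{2n+1}$ with $\dim\lin N=\ell$ is realizable if and only if $\ell\le n-4$. In particular, {\rm(A1)} and {\rm(A2)} characterize the realizable cones among the pointed closed convex cones if and only if $n\ge4$.
\end{Theorem}

\begin{proof}
By Theorem \ref{nec} and Proposition \ref{Pgeneral}, it remains to find a counterexample for each $\ell\ge n-3$. Let
\begin{align*}
P_*&=\{(a,b,t):t\ge|x(a)+x(b)|+|\rho(a)|+|\rho(b)|\},\\
P_{n-3}&=P_*\cap\{\xi(a)=\xi(b),\ z(a)\le z(b)\}\qquad(n\ge3),\\
P_{n-2}&=P_*\cap\{\rho(a)=\rho(b)\},\\
P_{n-1}&=P_{n-2}\cap\{x(a)+x(b)=0\}.
\end{align*}
Take $P=P_\ell$ and define $N$ by \eqref{NK} with $K=P^\circ$. The cone $P$ contains $(0,0,1)$ and projects onto both copies of $\R^m$, so $N$ is admissible. The span of $P$ has codimension $\ell$, so $\dim\lin N=\ell$. Conditions (H1) and (H2) are immediate.

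Suppose that $N$ is realizable, and let $C$ be as in Proposition \ref{cross}. We claim that
\begin{equation}\label{extra}
|x(a)|\le(1+2C)t\qquad\text{for all }(a,b,t)\in\pi(\mathcal T).
\end{equation}
Note that $\Delta\le t$ and $|x(a)+x(b)|\le t$. This gives \eqref{extra} if $x(a)x(b)\ge0$ or if $\min\{|x(a)|,|x(b)|\}\le C\Delta$. Otherwise Proposition \ref{cross} applies. The definition of $P_*$ gives $t_1\ge|x(a)|-C\Delta$ and $t_2\ge0$. Hence $|x(a)|\le t+2C\Delta$, and the claim is proved.

Since $P$ is the closed convex hull of $\pi(\mathcal T)$, the inequality in \eqref{extra} holds on all of $P$. But it fails at $(e_1,-e_1,0)\in P$.
\end{proof}

\begin{Theorem}\label{compact}
Let $n\ge2$ and let $S\subset\R^n\times\R^n$ be nonempty, compact and convex. The following are equivalent.
\begin{itemize}
\item[(i)] $S=\widehat\partial T(\alpha,\beta)$ for some $F$ satisfying {\rm(F1)--(F3)} and some $\alpha,\beta$ with $0<T(\alpha,\beta)<+\infty$.
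\item[(ii)] The same holds with $T$ finite and globally Lipschitz.
\item[(iii)] $S$ satisfies {\rm(S1)}, and also {\rm(S2)} if $n=2$.
\end{itemize}
\end{Theorem}

\begin{proof}
If $\eta\BB\subset F(x)$ for all $x$, then $T(\alpha,\beta)\le|\alpha-\beta|/\eta$, and $T$ is Lipschitz by the triangle inequality. So (iii) implies (ii) by Proposition \ref{Pcompact}. Clearly (ii) implies (i), and (i) implies (S1) by Theorem \ref{nec}.

Assume (i) with $n=2$. We verify \eqref{exch}. Let $(p,q,-1),(p',q',-1)\in K$ with $(p-p')(q-q')>0$. The direction of any line in $P$ is orthogonal to both vectors, so (H1) holds. Condition (H2) is void and $\Delta=0$. Let $(a,b,t)\in\pi(\mathcal T)$.

If $ab\ge0$, one of the numbers $(p-p')a$ and $(q'-q)b$ is nonpositive. Hence
$$pa+q'b\le\max\{p'a+q'b,\ pa+qb\}\le t .$$
If $ab<0$, Proposition \ref{cross} gives $(a,0,t_1),(0,b,t_2)\in P$ with $t_1+t_2\le t$. So again $pa+q'b\le t_1+t_2\le t$. Therefore $(p,q',-1)\in\pi(\mathcal T)^\circ=K$.
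\end{proof}

Finally, we determine the range of the common dimension in Theorem \ref{Ng}.

\begin{Corollary}\label{dim}
Let $n\ge2$. As $F$ ranges over the multifunctions satisfying {\rm(F1)--(F3)}, and $(\alpha,\beta)$ over the pairs with $0<r=T(\alpha,\beta)<+\infty$, the number
$$\dim\widehat N_{\mathcal R(r)}(\alpha,\beta)=\dim\widehat N_{\epi T}(\alpha,\beta,r)$$
takes exactly the values $0,1,\dots,2n-1$. If $n\ge4$, the largest value of $\dim\widehat\partial^\infty T(\alpha,\beta)$ is $2n-2$.
\end{Corollary}

\begin{proof}
The upper bounds are in Theorem \ref{nec}, and the value $0$ is given by Proposition \ref{Pgeneral}. For $1\le k\le2n-1$, apply Proposition \ref{Pcompact} with $Q=[0,1]^{k-1}\times\{0\}\subset\R^{2n-2}$, which satisfies \eqref{exch} when $n=2$. For the last assertion, apply Theorem \ref{main} to a narrow circular cone around $(e_1,-e_1,0)$ of full dimension in $e_n^\perp\times e_n^\perp\times\{0\}$.
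\end{proof}

\begin{Remark}\rm
(a) Suppose that $F(x)=f(x,U)$ with $U$ compact and $f$, $D_xf$ continuous. Then the map $\phi_r$ in the proof of Theorem \ref{nec} is $C^1$, and every normal satisfies the classical adjoint relation $\zeta=-D\phi_r(\alpha)^\top\theta$. The dimension in Corollary \ref{dim} is then at most $n$. Hence the examples of larger dimension admit no such parametrization.

(b) By \eqref{support} and \eqref{lower}, all the Fr\'echet normals constructed in Section 4 are proximal normals. So Propositions \ref{Pcompact} and \ref{Pgeneral} also hold for proximal subdifferentials and proximal normal cones.

(c) For $\ell\ge n-3$, Theorem \ref{compact} settles the cones generated by nonempty compact subdifferentials. We have not classified the other realizable cones in this range.
\end{Remark}

\end{document}
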